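\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\sE}{\mathsf E}
\newcommand{\Rtwo}{\mathcal R^{(2)}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\bXi}{\boldsymbol\Xi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\newtheorem{definition}[result]{Definition}
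\theoremstyle{remark}
\newtheorem{remark}[result]{Remark}

\title{Optimal eigenvalue cleaning is holomorphic\\ for non-Hermitian free sums with regular edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best estimator of a large matrix $\mathbf A$ that keeps the
left and right eigenvectors of the observation
$\mathbf A+\mathbf U\mathbf B\mathbf U^*$, with $\mathbf U$ Haar unitary.
Neither summand has to be normal, Gaussian or bi-invariant. We assume that the
limiting summands have no large eigenspaces, that the spectral edges are regular,
and that the resolvent stays bounded at one point in each hole of the spectrum.
We prove that the cleaned eigenvalues converge to a holomorphic function of the
observed ones. This function solves a linear equation on the spectral edge, whose
kernel is the two-resolvent correlator outside the spectrum. The proof rests on
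a rigidity theorem: under the first two assumptions, the $L^2$ commutant of a free
sum is the Hardy space of its spectrum. We also characterize, in this setting,
when keeping the eigenvectors is optimal among polynomial estimators.
\end{abstract}

\section{Introduction}

Let $\mathbf A$ be an unknown $N\times N$ matrix, observed through
\begin{equation}\label{eq:model}
 \mathbf M=\mathbf A+\mathbf U\mathbf B\mathbf U^*,
\end{equation}
where $\mathbf U$ is Haar unitary. Suppose that $\mathbf M$ has distinct
eigenvalues $\lambda_i$, with right and left eigenvectors normalized by
$\mathbf L_i^*\mathbf R_j=\delta_{ij}$. To \emph{clean the eigenvalues} is to
estimate $\mathbf A$ by $\bXi=\sum_i\xi_i\mathbf R_i\mathbf L_i^*$. The choice
with the smallest Frobenius error is called the oracle. It solves
\begin{equation}\label{eq:normal}
 \sum_j\xi_j\,\mathcal O_{ji}=\mathbf R_i^*\mathbf A\mathbf L_i,
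 \qquad
 \mathcal O_{ij}=(\mathbf L_i^*\mathbf L_j)(\mathbf R_j^*\mathbf R_i).
\end{equation}
The matrix $\mathcal O$ consists of the Chalker--Mehlig overlaps \cite{CM}. When
$\mathbf A$ is diagonalizable, the right-hand side is a combination of the mixed
overlaps between $\mathbf A$ and $\mathbf M$.

For Hermitian matrices $\mathcal O$ is the identity, and overlap formulas lead
directly to the optimal estimators of Ledoit--P\'ech\'e and
Bun--Allez--Bouchaud--Potters \cite{LP,BABP}. Analogous estimators act on singular
values when the noise is bi-invariant \cite{TEKMZ,PM}. Shrinkage of complex
eigenvalues has been considered for asymmetric covariance matrices \cite{shrink}.
For non-Hermitian invariant ensembles, overlap densities have been obtained by
diagrams \cite{NT} and by replicas \cite{B}. These densities do not solve
\eqref{eq:normal}. One needs the inverse of $\mathcal O$, whose diagonal entries
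are typically of order $N$ although each row sums to one.

We start from Bousseyroux's rank-two transform $\Rtwo$ \cite{B}, which is additive
and describes the product of two resolvents both inside and outside the spectrum.
We show that the oracle is governed by the outside formula alone. Under an
eigenspace condition (G), edge regularity (R) and a resolvent bound (N) in the
holes, all stated below,
\[
 \xi_i\approx\xi(\lambda_i),\qquad
 \xi\ \text{holomorphic near the limiting spectrum}
\]
(Result~\ref{res:oracle}). Thus the $N$ free parameters $\xi_i$ give
asymptotically nothing beyond rational functions of $\mathbf M$. If there are no
holes, the oracle can be approached using only $\mathbf M$ and the law of the
noise (Result~\ref{res:data}). In contrast with the Hermitian case, keeping the
eigenvectors is strictly suboptimal under these assumptions unless two cumulant
series commute (Result~\ref{res:keep}). Critical edges and rates of convergence
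are not treated.

The main step is Result~\ref{res:commutant}, which identifies all
square-integrable operators commuting with a free sum that satisfies (G) and (R).
It is an analytic relative of Bergman's theorem on centralizers in free algebras
\cite{Bergman}. A related form of rigidity is the theorem of Dykema and
Krishnaswamy-Usha that the circular operator is not spectral \cite{DK}. Our proof
uses Voiculescu's liberation derivation \cite{V99}, his subordination theorem, and
his description of resolvents by a quadratic differential equation \cite{V00}. The
idea of differentiating a kernel relation comes from \cite{MSW,CS}. We combine
these tools with a uniqueness lemma at the critical Sobolev exponent, which gives
every element of the commutant a divided difference.

Sections~\ref{sec:setting} and~\ref{sec:branches} contain the definitions,
Sections~\ref{sec:commutant} and~\ref{sec:cleaning} the results, and
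Section~\ref{sec:examples} examples. The commutant theorem is proved in
Appendix~\ref{app}.

\section{Setting and observables}\label{sec:setting}

\subsection{The free limit}

Let $\mathbf A_N,\mathbf B_N$ be deterministic matrices with bounded operator
norms, converging in $*$-moments to $a$ and $b$. Let $\cA,\cB$ be the tracial von
Neumann algebras generated by $a$ and $b$, and set
\[
 (\cM,\tau)=\cA*\cB,\qquad m=a+b .
\]
Almost surely, $(\mathbf A_N,\mathbf U\mathbf B_N\mathbf U^*)$ converges in
$*$-moments to the free pair $(a,b)$ \cite{V91,HP}. Throughout the paper we assume
\begin{equation}\tag{G}
 \tau\bigl(\ker(a-\mu)\bigr)+\tau\bigl(\ker(b-\mu')\bigr)<1
 \qquad\text{for all }\mu,\mu'\in\C,
\end{equation}
where a kernel is identified with its projection. In particular, $a$ and $b$ are
not scalars. For Hermitian summands, (G) is the usual condition on atoms in the
regularity theory of free convolution \cite{Bel}.

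Write $\cL=L^2(\cM,\tau)$ and $\langle x,y\rangle=\tau(xy^*)$. A \emph{word} is a
product of centered elements taken alternately from $\cA$ and $\cB$; the empty
word is $1$. Words span the algebra $\cP$ generated by $\cA$ and $\cB$. Their
length gives an orthogonal decomposition $\cL=\bigoplus_n\cL_n$, in which words
have the scalar products of elementary tensors. A \emph{formal series} is an
element $y=(y_n)$ of $\prod_n\cL_n$. Multiplication by an element of $\cP$ changes
lengths by a bounded amount, so it is defined on formal series.

\subsection{The oracle and the commutant}

For matrices put $\|\mathbf Y\|_2^2=\frac1N\Tr\mathbf Y\mathbf Y^*$. The
\emph{oracle} $\bXi_N$ is the orthogonal projection of $\mathbf A_N$ onto the
matrices commuting with $\mathbf M_N$. For a simple spectrum this is
\eqref{eq:normal}. The corresponding subspace in the limit is
\begin{equation}
 \cK=\{y\in\cL:\ my=ym\}.
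\end{equation}

\section{Exterior recap: branches and the two-point kernel}\label{sec:branches}

\begin{definition}[Branches]\label{def:branch}
A branch above $z\in\C$ consists of data $(g,r_a,r_b,p,q)$ of one of the following
kinds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $\omega_a,\omega_b\in\C$ such that $r_a=(\omega_a-a)^{-1}$ and
$r_b=(\omega_b-b)^{-1}$ are in $L^2$, and
\[
 \tau(r_a)=\tau(r_b)=g\ne0,\qquad z=\omega_a+\omega_b-\frac1g,\qquad
 p=\frac{r_a}g-1,\quad q=\frac{r_b}g-1 .
\]
\item The inverse $r_a=(z-\tau(b)-a)^{-1}$ is in $L^2$ and has trace zero, and
$g=0$, $r_b=0$, $p=r_a$, $q=b-\tau(b)$; or the same holds with $(a,p)$ and $(b,q)$
exchanged.
\end{enumerate}
The branch is stable if $\kappa:=\|p\|_2^2\|q\|_2^2\le1$. The bulk $\Omega$ is the
largest open set above which there is no stable branch.
\end{definition}

Kind (i) is the ordinary subordination system. Kind (ii) is its limit when
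$\omega_a$ or $\omega_b$ is infinite.

Put $e=r_a+r_b-g$. Let $C$ be the operator that appends $pq$ or $qp$ on the right
of a nonempty word, whichever keeps the letters alternating, and let $C1=pq+qp$.
It depends linearly and boundedly on the Hilbert tensor $p\otimes q$. The formal
series
\begin{equation}\label{eq:series}
 G=\sum_{k\ge0}C^ke\qquad\text{satisfies}\qquad (z-m)G=1 .
\end{equation}
This expansion goes back to Haagerup and was used by Lehner to compute spectra
\cite{Haa,Leh}. To check it in case (i), note that $G/g$ is the sum of all
alternating words in $p,q$. Let $h$ and $h'$ be the sums of those that do not begin
with $p$ and with $q$, respectively. Then $G=r_ah=r_bh'$, so
$(\omega_a+\omega_b-m)G=h+h'=1+G/g$. In case (ii), use $G=r_a(1+qG)$ or its mirror
image.

For two branches, labelled by their base points $z$ and $w$, define
\begin{gather*}
 K(z,w)=\tau(p_zp_w^*)\,\tau(q_zq_w^*),\qquad
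 K'(z,w)=\tau(p_zp_w)\,\tau(q_zq_w),\\
 \Lambda=D_a+D_b,\qquad
 D_a(z,w)=\tau(r_{a,z}r_{a,w}^*),\qquad D_b(z,w)=\tau(r_{b,z}r_{b,w}^*).
\end{gather*}
Terms of \eqref{eq:series} with different $k$ are orthogonal, and
\begin{equation}\label{eq:gram}
 \langle C_z^ke_z,C_w^ke_w\rangle=\Lambda(z,w)K(z,w)^k-\delta_{k0}\,g_z\bar g_w .
\end{equation}
When both branches have $\kappa<1$, summing gives
\begin{equation}\label{eq:D}
 D(z,w):=\frac{\Lambda(z,w)}{1-K(z,w)}-g_z\bar g_w=\langle G_z,G_w\rangle .
\end{equation}
For branches of kind (i), wherever the denominators do not vanish, this reads
\begin{equation}\label{eq:additive}
 \frac1D=\frac1{g_z\bar g_w}-\Rtwo_a-\Rtwo_b,\qquad
 \Rtwo_x(g_z,g_w):=\frac1{g_z\bar g_w}-\frac1{D_x(z,w)} .
\end{equation}
This is the exterior entry of the two-point equation of \cite{B}. Stability means
$|g|^2(\Rtwo_a+\Rtwo_b)\le1$ at $z=w$; compare the spectral boundaries in
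\cite{BP}.

\begin{definition}[Regular edges]\label{def:regular}
Condition \textup{(R)} holds if there are an open set
$\mathcal U\supset\C\setminus\Omega$ and a branch above each $z\in\mathcal U$ with
the following properties.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item The operators $r_{a,z},r_{b,z}$ are bounded, $e_z$ and $p_z\otimes q_z$ are
holomorphic in $z$ with values in $L^2$, and every stable branch belongs to this
family.
\item $\nabla\kappa\ne0$ on the edge $\Sigma=\{z\in\mathcal U:\kappa(z)=1\}$.
\item For $z,w\in\Sigma$, one has $K'(z,w)\ne1$, and $K(z,w)\ne1$ unless $z=w$.
\end{enumerate}
\end{definition}

Condition (R) is expressed through the resolvents of $a$ and $b$ separately. We
verify it for two families in Section~\ref{sec:examples}. It excludes Hermitian
sums, which have no two-dimensional bulk.

We shall see that $\Omega\subset\spec(m)$ always. Under (R), therefore,
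$\Sigma=\partial\Omega$ is a finite union of disjoint analytic Jordan curves, which
we orient as the boundary of $\Omega$. On $E=\C\setminus\overline\Omega$ we have
$\kappa<1$. The spectral radius of a product $pq$ of free centered elements is
$\|p\|_2\|q\|_2$ \cite{HL}, so \eqref{eq:series} converges in operator norm there:
\begin{equation}\label{eq:resolvent}
 G_z=(z-m)^{-1},\qquad z\in E .
\end{equation}
The bounded components of $E$ are called \emph{holes}.

\section{The commutant of a free sum}\label{sec:commutant}

Under (R), let $\Sigma_s$ denote the level curves $\{s\kappa=1\}$ near $\Sigma$, for
$s$ near $1$. They lie in $\Omega$ when $s<1$. The Hardy space $H^2(\Omega)$
consists of the holomorphic functions whose $L^2(\Sigma_s)$ norms stay bounded as
$s\uparrow1$. It is normed by the boundary values in $L^2(\Sigma)$, and functions
holomorphic near $\overline\Omega$ are dense in it \cite[Ch.~10]{Duren}.

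\begin{result}[Commutant]\label{res:commutant}
Assume \textup{(G)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $y\in\cK$ and $z\in\Omega$ there is a unique number $f_y(z)$ such that
$y-f_y(z)\in(m-z)\cK$. The symbol $f_y$ is holomorphic on $\Omega$, and
$\Omega\subset\spec(m)$. If the Brown measure of $m$ gives full mass to $\Omega$,
then $f_y$ determines $y$.
\item If \textup{(R)} holds, then $\spec(m)=\overline\Omega$, and $y\mapsto f_y$ is
a bounded linear bijection from $\cK$ onto $H^2(\Omega)$. Its inverse extends the
holomorphic functional calculus $f\mapsto f(m)$.
\item If \textup{(R)} holds, the symbol $\xi$ of the orthogonal projection of $a$
onto $\cK$ extends holomorphically to a neighborhood of $\overline\Omega$.
\end{enumerate}
\end{result}

The proof occupies Appendix~\ref{app}.

\begin{remark}
Some condition like (G) is needed. If the sum in (G) exceeds one and $z=\mu+\mu'$,
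the kernels $P,P'$ of $m-z$ and $(m-z)^*$ are nonzero. Then $\cK$ contains the
corner $P\cM P'$, which is annihilated by $m-z$.
\end{remark}

\begin{remark}
The bulk formulas of \cite{CM,NT,B} suggest why holomorphy appears. Formally,
$\|f(\mathbf M)\|_2^2$ is the integral of
$\pi^{-2}\bar\partial f(z)\overline{\bar\partial f(w)}$ against the two-resolvent
correlator. In the bulk this correlator has a non-integrable singularity
$|z-w|^{-2}$, so a finite norm should require $\bar\partial f=0$. This heuristic is
not used in the proof.
\end{remark}

\section{Cleaning equation}\label{sec:cleaning}

The passage to finite $N$ needs one more assumption, which is empty when there are
no holes.
\begin{enumerate}[label=(N)]
\item Each hole contains a point $z_j$ such that
$\limsup_N\|(z_j-\mathbf M_N)^{-1}\|<\infty$ almost surely.
\end{enumerate}

\begin{result}[Optimal cleaning]\label{res:oracle}
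Assume \textup{(G)}, \textup{(R)} and \textup{(N)}. The equation
\begin{equation}\label{eq:cleaning}
 \frac1{2\pi i}\oint_\Sigma\xi(z)\,D(z,w)\,\dd z=\tau(a\,r_{a,w}^*),
 \qquad w\in E,
\end{equation}
has a unique solution $\xi\in H^2(\Omega)$. It is holomorphic near a compact
neighborhood $V$ of $\overline\Omega$ for which, almost surely, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The error of the oracle converges:
\[
 \|\bXi_N-\mathbf A_N\|_2^2\longrightarrow
 \tau(aa^*)-\frac1{2\pi i}\oint_\Sigma\xi(z)\,\tau(a^*r_{a,z})\,\dd z .
\]
\item All but $o(N)$ eigenvalues of $\mathbf M_N$ lie in $V$. If the eigenvalues are
simple, the solution of \eqref{eq:normal} satisfies
\[
 \frac1N\sum_{i:\,\lambda_i\in V}|\xi_i-\xi(\lambda_i)|^2\longrightarrow0 .
\]
\item If the bound in \textup{(N)} holds at every point of $E$, then
$\|\bXi_N-\xi(\mathbf M_N)\|_2\to0$.
\end{enumerate}
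\end{result}

\begin{proof}
For $f$ holomorphic near $\overline\Omega$ and $w\in E$, equations \eqref{eq:D} and
\eqref{eq:resolvent} give
$\langle f(m),G_w\rangle=\frac1{2\pi i}\oint_\Sigma f(z)D(z,w)\,\dd z$. By
Result~\ref{res:commutant}(b) this extends to $f\in H^2(\Omega)$, and the $G_w$
span a dense subspace of $\cK$. Also $\langle a,G_w\rangle=\tau(ar_{a,w}^*)$. So
\eqref{eq:cleaning} says exactly that $\xi(m)$ is the projection of $a$ onto $\cK$,
and Result~\ref{res:commutant}(c) applies. Let $V$ be $\overline\Omega$ together
with a thin closed collar.

Let $f$ be a rational function with finite poles only at the $z_j$. The space
$\cK^\perp$ is the closure of the range of $x\mapsto[m^*,x]$. Given $\epsilon>0$,
we can thus find a $*$-polynomial $P$ with
$\|a-\xi(m)-[m^*,P(a,b)]\|_2<\epsilon$. Put
$\mathbf P_N=P(\mathbf A_N,\mathbf U\mathbf B_N\mathbf U^*)$. By (N),
$f(\mathbf M_N)$ can be approximated in norm by $*$-polynomials in $\mathbf M_N$,
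uniformly for large $N$. Convergence of moments gives
\[
 \limsup_N\bigl\|\mathbf A_N-f(\mathbf M_N)-[\mathbf M_N^*,\mathbf P_N]\bigr\|_2
 \le\|\xi(m)-f(m)\|_2+\epsilon .
\]
Projection onto the commutant of $\mathbf M_N$ fixes $f(\mathbf M_N)$ and kills the
commutator. Hence
\begin{equation}\label{eq:transfer}
 \limsup_N\|\bXi_N-f(\mathbf M_N)\|_2\le\|\xi(m)-f(m)\|_2 .
\end{equation}

By Runge's theorem we may let $f\to\xi$ uniformly on $V$. Then the error tends to
$\|a-\xi(m)\|_2^2=\tau(aa^*)-\tau(a^*\xi(m))$, which is (a). Schur's inequality
$\frac1N\sum_i|\xi_i-f(\lambda_i)|^2\le\|\bXi_N-f(\mathbf M_N)\|_2^2$ gives the
limit in (b). To count eigenvalues, take a closed disk in $E$ avoiding the $z_j$.
Apply Schur's inequality to $f(\mathbf M_N)$, with $f$ close to $1$ on the disk and
close to $0$ near $\overline\Omega$. It shows that the disk contains $o(N)$
eigenvalues. By (N) there are none near the $z_j$, and compactness completes (b).

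In (c), the resolvents are uniformly bounded on a contour in $V\cap E$, because the
least singular value of $z-\mathbf M_N$ is Lipschitz in $z$. So
$\|f(\mathbf M_N)-\xi(\mathbf M_N)\|=O(\sup_V|f-\xi|)$ for large $N$, and
\eqref{eq:transfer} concludes.
\end{proof}

\subsection{Estimation from the data}

Write $k_n$ for free cumulants \cite{NS}. In the moment--cumulant formula for
$\tau(b^*m^j)$, single out the block containing $b^*$. Mixed cumulants of $a$ and $b$
vanish, so for large $z$ and $g=\tau((z-m)^{-1})$,
\begin{equation}\label{eq:stein}
 \tau\bigl(b^*(z-m)^{-1}\bigr)=\sum_{n\ge0}k_{n+1}(b^*,b,\dots,b)\,g^{n+1}.
\end{equation}
In the notation of \eqref{eq:additive}, this is
$\overline{\tau(b)}\,g+g^2\Rtwo_b(g,0)$.

\begin{result}[Observable estimator]\label{res:data}
Assume \textup{(G)} and \textup{(R)}, and that there are no holes. There are
polynomials $f_{N,d}$ of degree at most $d$, computed from $\mathbf M_N$ and the
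cumulants in \eqref{eq:stein} alone, such that almost surely
\[
 \lim_{d\to\infty}\limsup_{N\to\infty}\|f_{N,d}(\mathbf M_N)-\bXi_N\|_2=0 .
\]
\end{result}

\begin{proof}
Let $f_d(m)$ be the projection of $a$ onto the span of $1,m,\dots,m^d$. Its
coefficients solve a linear system with invertible matrix $\tau(m^im^{*j})$ and
right-hand side $\tau(mm^{*j})-\overline{\tau(b^*m^j)}$. By \eqref{eq:stein},
$\tau(b^*m^j)$ is a polynomial in the given cumulants and the moments $\tau(m^i)$.
Define $f_{N,d}$ by using the moments of $\mathbf M_N$ in this system. Its
coefficients converge to those of $f_d$. Without holes, Runge's theorem gives
$f_d(m)\to\xi(m)$ in $\cL$. Now use \eqref{eq:transfer}.
\end{proof}

\begin{remark}\label{rem:linear}
In the same setting, $\xi$ is affine exactly when
$a-\tau(a)-\theta(m-\tau(m))$ is orthogonal to all powers of $m$, where
$\theta=k_2(a^*,a)/k_2(m^*,m)$. By \eqref{eq:stein} and its analogue for $a$, this
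means that the sequences $k_{n+1}(a^*,a,\dots,a)$ and $k_{n+1}(b^*,b,\dots,b)$,
$n\ge1$, are proportional.
\end{remark}

\subsection{When the eigenvectors should be kept}

Polynomials in $\mathbf M$ and $\mathbf M^*$ also respect the unitary symmetry of the
problem, and they can change the eigenvectors. With two noncommuting variables
$x_1,x_*$, define
\[
 \mathsf R_a=\sum_{n\ge0}\ \sum_{\epsilon\in\{1,*\}^n}
 k_{n+1}(a,a^{\epsilon_1},\dots,a^{\epsilon_n})\,x_{\epsilon_1}\cdots x_{\epsilon_n},
\]
and define $\mathsf R_b$ in the same way.

\begin{result}\label{res:keep}
Assume \textup{(G)}, \textup{(R)} and \textup{(N)}. Some fixed polynomial in
$\mathbf M_N,\mathbf M_N^*$ has strictly smaller limiting error than the oracle if and
only if $\mathsf R_a\mathsf R_b\ne\mathsf R_b\mathsf R_a$. When $b$ is circular, this
happens unless $a-\tau(a)$ is circular too.
\end{result}

\begin{proof}
Let $\hat a$ be the conditional expectation of $a$ onto $W^*(m)$. The infimum of the
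limiting errors of $*$-polynomials is $\|a-\hat a\|_2$. By
Result~\ref{res:commutant}(b), $\cK\subset L^2(W^*(m))$. So the oracle attains this
infimum exactly when $[m,\hat a]=0$, that is, when $\tau([a,b]P)=0$ for every
monomial $P$ in $m,m^*$.

Set $\Phi(P)=\sum\tau(P_0)\cdots\tau(P_n)\,x_{\epsilon_1}\cdots x_{\epsilon_n}$, the sum
being over all factorizations $P=P_0m^{\epsilon_1}P_1\cdots m^{\epsilon_n}P_n$ with
$n\ge0$. In the moment--cumulant formula for $\tau(abP)$, the first two letters lie
in different blocks. The partners of $b$ precede those of $a$, since the partition
is non-crossing. Therefore $\tau(abP)$ is the coefficientwise pairing of
$\mathsf R_b\mathsf R_a$ with $\Phi(P)$, and similarly for $\tau(baP)$. Since $\Phi$
is triangular with unit diagonal, the criterion follows.

For circular $b$, the series $\mathsf R_b$ is a nonzero multiple of $x_*$. It commutes
only with series in $x_*$. By cyclic symmetry, commutation thus forces every cumulant
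of $a$ with two unstarred entries to vanish. Taking adjoints gives the same for two
starred entries. Only the mean and the variance remain. The converse is immediate.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Bi-invariant noise}

Let $b$ be $R$-diagonal, as is the limit of bi-invariant noise. Put $t=\|b\|_2^2$ and
$\varrho=\|b^{-1}\|_2^{-2}$, with $\varrho=0$ if $b$ has no inverse in $L^2$. Suppose
that $\varrho<\|a-\tau(a)\|_2^2$. This is automatic for Ginibre noise and for
products of Ginibre matrices.

By \cite{HL,HS07}, $(\omega-b)^{-1}$ is in $L^2$ in two cases. If $|\omega|^2>t$, it
is bounded and has trace $1/\omega$. If $|\omega|^2<\varrho$, it has trace zero and
squared norm $(\varrho-|\omega|^2)^{-1}$; our hypothesis makes the resulting branches
unstable. All other branches have $r_a=(z-a)^{-1}$, $t|g|^2<1$ and
\[
 p\otimes q=(r_a-g)\otimes b(1-gb)^{-1},\qquad
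 1-K=\frac{1-tD_a}{1-tg_z\bar g_w},\qquad K'=0 .
\]
With $h(z)=\|(z-a)^{-1}\|_2^2$, stability means $th(z)\le1$. On the edge, $K(z,w)=1$
forces $r_{a,z}=r_{a,w}$ by Cauchy--Schwarz. Hence (R) holds as soon as
\[
 th>1\ \text{ on }\spec(a),\qquad \nabla h\ne0\ \text{ on }\{th=1\}.
\]
These are the sharp-edge conditions of Erd\H os and Ji \cite{EJ}. Given the first,
the second excludes at most countably many $t$. We obtain
\[
 \Omega=\{th>1\},\qquad D=\frac{D_a}{1-tD_a}.
\]
So the optimal cleaning depends on such noise only through its variance.

For instance, let $a$ be a Haar unitary and $b$ circular with $t<1$. Then $\Omega$ is
the annulus $1-t<|z|^2<1+t$. The powers $m^k$, $k\in\mathbb Z$, span a dense subspace
of $\cK$. By phase invariance they are mutually orthogonal, and they are orthogonal to
$a$ for $k\ne1$. Thus $\xi(z)=z/(1+t)$. The optimal cleaning does not send the
eigenvalues back to the unit circle.

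\subsection{A Wishart matrix plus an imaginary Wishart matrix}

Let $a$ and $b/i$ be free Poisson with rate $\nu\ge1$. Neither summand is Gaussian or
bi-invariant. Their Cauchy transforms are injective and do not vanish off the
supports, and their resolvents are not in $L^2$ on the supports. Put $\zeta=1/g$ and
\[
 X(\zeta)=\sqrt\nu\Bigl(\frac1{\zeta-1},\frac i{\zeta-i}\Bigr),\qquad
 z=\zeta+\frac{\nu\zeta}{\zeta-1}+\frac{i\nu\zeta}{\zeta-i}.
\]
The branches are the $\zeta$ for which both coordinates of $X$ have modulus less than
one. For a second branch $\tilde\zeta$, above $w$, write $\tilde X=X(\tilde\zeta)$. The
resolvent identity gives
\[
 1-K=\frac{1-\sum_jX_j\overline{\tilde X_j}}{\prod_j(1-X_j\overline{\tilde X_j})},\quad
 1-K'=\frac{1-\sum_jX_j\tilde X_j}{\prod_j(1-X_j\tilde X_j)},\quad
 \frac{z-w}{\zeta-\tilde\zeta}=1-\sum_jX_j\tilde X_j .
\]
Stability means $|X|\le1$. For stable branches, $\sum_jX_j\tilde X_j=1$ would force
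$\tilde X=\overline X$, and hence $\zeta=0$, where $|X|^2=2\nu>1$. So $\zeta\mapsto z$
is univalent near the stable set, and (R1) and (R3) hold. The only critical value of
$|X|^2$ is $4\nu$. Thus (R2) holds and there are no holes.
Results~\ref{res:oracle} and~\ref{res:data} apply with no further assumption. The
cumulants in Remark~\ref{rem:linear} are $\nu$ and $i^{n-1}\nu$, so the optimal
cleaning is nonlinear.

\appendix
\section{Proof of the commutant theorem}\label{app}

We first construct the divided difference of an arbitrary $y\in\cK$. Its slices
generate a commutative Banach algebra whose characters come from stable branches.
Gelfand theory then produces the symbol. Condition (R) is used only in the last two
subsections.

\subsection{Derivations and tensor spaces}

Identify $\cL\otimes\cL$ with $L^2(\cM\bar\otimes\cM^{\rm op})$, and write
$x_L=x\otimes1$, $x_R=1\otimes x$. For $w=w'\otimes w''$ this means
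\[
 x_Lw=xw'\otimes w'',\quad x_Rw=w'\otimes w''x,\quad
 wx_L=w'x\otimes w'',\quad wx_R=w'\otimes xw''.
\]
Set
\[
 \alpha=a_L-a_R,\qquad\beta=b_L-b_R,\qquad T=\alpha+\beta=m_L-m_R .
\]
Let $\delta_B:\cP\to\cP\otimes\cP$ vanish on $\cA$, equal $x_L-x_R$ for $x\in\cB$, and
obey the Leibniz rule $\delta(xy)=x_L\delta y+y_R\delta x$. Define $\delta_A$
symmetrically. The image of a word under $\delta_B$ is the sum over all its cuts
$w'w''$ of
\begin{equation}\label{eq:cuts}
 \bigl(\mathbf 1_{\{w'\text{ ends in }\cB\}}-\mathbf 1_{\{w''\text{ begins in }\cB\}}\bigr)\,
 w'\otimes w''.
\end{equation}
Both derivations preserve total length, so they extend to formal series. Counting cuts
gives
\begin{equation}\label{eq:number}
 \delta_Ay+\delta_By=y_L-y_R,\qquad
 \|\delta_Ay\|_2^2+\|\delta_By\|_2^2=2\sum_nn\|y_n\|_2^2 .
\end{equation}

For a formal tensor $w$ with components $w_{jk}\in\cL_j\otimes\cL_k$, define the spaces
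$\cH^\pm$ and $\cX$ by the norms
\[
 \|w\|_{\pm}^2=\sum_{j,k}(1+j+k)^{\pm1}\|w_{jk}\|_2^2,\qquad
 \|w\|_{\cX}^2=\sum_n\max_{j+k=n}\|w_{jk}\|_2^2 .
\]
Then $\cX\subset\cH^-$, and $\cH^-$ is the dual of $\cH^+$. Since
$\|(\delta y)_{jk}\|_2\le\|y_{j+k}\|_2$, both derivations map $\cL$ boundedly into $\cX$.

Call an operator on $\cL\otimes\cL$ \emph{local} if its block from $(j,k)$ to $(j',k')$
has norm $O(\rho^{|j-j'|+|k-k'|})$ for some $\rho<1$. Local operators form a $*$-algebra
and act boundedly on $\cH^\pm$ and $\cX$. Left and right multiplications by
$\cP\otimes\cP$ are local. If $\Delta\in\cP\otimes\cP$ is positive and invertible, so that
$\Delta^{-1}=\|\Delta\|^{-1}\sum_n(1-\Delta/\|\Delta\|)^n$, then multiplication by
$\Delta^{-1}$ is local too. Indeed, the $n$th term is exponentially small and changes
lengths by $O(n)$.

Condition (G) enters through the next lemma.

\begin{lemma}\label{lem:gap}
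In a unital $*$-representation of $\cM$, there is no nonzero closed subspace invariant
under $a$ and $b$ on which they commute. The same holds for $a^*,b^*$.
\end{lemma}

\begin{proof}
Two commuting bounded operators have a joint approximate eigenvalue $(\mu,\mu')$. It
therefore suffices to show that $|a-\mu|^2+|b-\mu'|^2$ is invertible. Let $P_1,P_2$ be
the spectral projections of $|a-\mu|$ and $|b-\mu'|$ for $[0,\epsilon]$. By (G),
$\tau(P_1)+\tau(P_2)<1$ for small $\epsilon$. Free projections with this property satisfy
$\|P_1+P_2\|<2$ \cite{VDN}. The operator in question dominates
$\epsilon^2(2-P_1-P_2)$, so it is invertible. Finally, (G) also holds for $a^*,b^*$,
because $\tau(\ker x)=\tau(\ker x^*)$.
\end{proof}

\subsection{A uniqueness lemma}

\begin{lemma}\label{lem:wegner}
Let $\cN$ be a tracial von Neumann algebra, $x\in\cN$, and $S=m\otimes1-1\otimes x$. Then
$S$ is injective. For $\delta\in\{\delta_A,\delta_B\}$ and every $\eta>0$,
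\[
 \bigl\|(\delta\otimes\id)\,\eta^2(S^*S+\eta^2)^{-1}\bigr\|_2^2\le8 .
\]
\end{lemma}

\begin{proof}
Put $\cD=M_2(\cN)$, with its normalized trace, and $\sE=\tau\otimes\id$. In
$\cM\bar\otimes\cD$ let
\[
 H=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad
 H_b=\begin{pmatrix}0&b\\b^*&0\end{pmatrix},\qquad F=(i\eta-H)^{-1}.
\]
The element $H-H_b\in\cA\bar\otimes\cD$ is free from $\cB\bar\otimes\cD$ over $\cD$.
Voiculescu's subordination theorem \cite{V00} states that the conditional expectation of
$F$ onto $\cB\bar\otimes\cD$ is $Y^{-1}$, where $Y=\omega-H_b$ for some $\omega\in\cD$ with
$\im\omega$ positive and invertible. We have $\eta F^*F=\eta FF^*=-\im F$ and
\[
 -\im Y^{-1}=Y^{-1}(\im\omega)Y^{*-1}=Y^{*-1}(\im\omega)Y^{-1}\le(\im\omega)^{-1}.
\]
Consequently,
\begin{equation}\label{eq:ward}
 \eta\,\sE(Y^*F^*FY)=\eta\,\sE(YFF^*Y^*)=\im\omega,\qquad
 \eta\,\sE(F^*F)\le(\im\omega)^{-1}.
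\end{equation}

Write $Z^{(1)},Z^{(2)}$ for the two embeddings of $Z\in\cM\bar\otimes\cD$ into
$\cM\bar\otimes\cM\bar\otimes\cD$. The Neumann series for $(\eta^2+H^2)^{-1}$ shows that
the components of $F$ decay exponentially in word length. The Leibniz rule applied to
$(i\eta-H)F=1$ therefore gives, in $L^2$,
\begin{equation}\label{eq:dF}
 (\delta_B\otimes\id)F=F^{(1)}\bigl(H_b^{(1)}-H_b^{(2)}\bigr)F^{(2)}
 =F^{(1)}(YF)^{(2)}-(FY)^{(1)}F^{(2)} .
\end{equation}
In general, $\|Z_1^{(1)}Z_2^{(2)}\|_2^2=\tau\bigl(\sE(Z_1^*Z_1)\sE(Z_2Z_2^*)\bigr)$. By
\eqref{eq:ward}, each of the last two terms has $L^2$ norm at most $1/\eta$. Since
$\eta^2(S^*S+\eta^2)^{-1}$ is an entry of $i\eta F$, the bound follows for $\delta_B$. The
proof for $\delta_A$ is symmetric.

Let $P,P'$ be the kernel projections of $S,S^*$. They have the same trace; suppose that it
is positive. If $\pi\in\cN$ is the support of $\sE(P')$, then $P'\le1\otimes\pi$. After
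replacing $(\cN,x)$ by $(\pi\cN\pi,\pi x\pi)$, the new $S^*$ still annihilates $P'$. We may
thus assume that $\sE(P')$ is injective and $P\ne0$.

As $\eta\to0$, $i\eta F$ tends strongly to $\operatorname{diag}(P',P)$. Multiplying
\eqref{eq:dF} by $\eta^2$ and using the bound just proved yields
\[
 P'^{(1)}\bigl(b^{(1)}-b^{(2)}\bigr)P^{(2)}=0 .
\]
As $m$ commutes with $S$, we have $mP=PmP$. The identity therefore remains true with
$m^{(2)}$ inserted just before $P^{(2)}$. It also remains true after left multiplication by
$m^{(2)}$. Subtracting, and taking the trace in the first factor, gives
$\sE(P')[a,b]P=0$. Hence $[a,b]P=0$ and $SbP=[m,b]P=0$. So $\ker S$ is invariant under $m$
and $b$, and they commute on it. This contradicts Lemma~\ref{lem:gap}.
\end{proof}

\begin{lemma}\label{lem:unique}
If $w\in\cH^-$ and $Tw=0$, then $w=0$.
\end{lemma}

\begin{proof}
Let $\chi_\eta=\eta^2(T^*T+\eta^2)^{-1}$. Apply Lemma~\ref{lem:wegner} in each tensor
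factor, noting that $\cM^{\rm op}=\cA^{\rm op}*\cB^{\rm op}$ has the same grading. With
\eqref{eq:number}, it shows that $\chi_\eta$ is bounded in $\cH^+$, uniformly in $\eta$.
Since $T$ is injective, $\chi_\eta\to0$ in $L^2$. Hence $\chi_\eta\to0$ weakly in $\cH^+$.

For $\zeta\in\cP\otimes\cP$, put $\zeta_\eta=(TT^*+\eta^2)^{-1}T\zeta$. It belongs to $\cH^+$
by locality, and $\zeta=T^*\zeta_\eta+\chi_\eta\zeta$. Thus
\[
 \langle w,\zeta\rangle=\langle Tw,\zeta_\eta\rangle+\langle w,\chi_\eta\zeta\rangle
 =\langle w,\chi_\eta\zeta\rangle\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Divided differences}

We claim that
\[
 \Delta=\sum_{i=0}^{k}m_L^i(\alpha\alpha^*+\beta\beta^*)m_L^{*i}
\]
is invertible for some $k$. Otherwise, in a Hilbert ultrapower of $\cL\otimes\cL$, the common
kernel $\mathcal V$ of $T^*$ and all the $\beta^*m_L^{*i}$ is nonzero. It is invariant under
$m_L^*$. For $\zeta\in\mathcal V$,
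\[
 m_L^{*i}b_L^*\zeta=m_L^{*i}b_R^*\zeta=b_R^*m_L^{*i}\zeta=b_L^*m_L^{*i}\zeta .
\]
Since $b_L^*$ commutes with $\beta^*$ and $m_R^*$, it follows that
$b_L^*\zeta\in\mathcal V$. The display also shows that $m_L^*$ and $b_L^*$ commute on
$\mathcal V$. This contradicts Lemma~\ref{lem:gap}.

Fix such a $k$, and for $y\in\cL$ define
\[
 W_y=\sum_{i=0}^km_L^i\bigl((\delta_Ay)\alpha^*+(\delta_By)\beta^*\bigr)m_L^{*i}\,\Delta^{-1}
 \in\cX .
\]
For $u\in\cP$, define the slice $[w'\otimes w'']_u=\tau(uw')w''$, and set
\[
 Q_uy=[W_y]_u .
\]
The definition of $\cX$ shows that $Q_u$ is bounded on $\cL$, with
\begin{equation}\label{eq:Qbound}
 \|Q_u\|\le c\,\|u\|_2\qquad(u\in\cP\cap\cL_n),
\end{equation}
where $c$ does not depend on $n$. For fixed $u$, the blocks of $Q_u$ decay exponentially away
from the diagonal, so $\id\otimes Q_u$ is local. Also $Q_u1=0$.

For words $u,v$ put
$u\star v=(\mathbf 1_{\{u\text{ begins in }\cB\}}-\mathbf 1_{\{v\text{ ends in }\cB\}})\,vu$,
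and extend bilinearly. By \eqref{eq:cuts},
\begin{equation}\label{eq:transpose}
 \tau\bigl(v\,[\delta_By]_u\bigr)=\tau\bigl((u\star v)\,y\bigr).
\end{equation}

\begin{lemma}\label{lem:Q}
The operators $Q_u$ preserve $\cK$ and commute there. On $\cK$ one has $Q_{[m,u]}=0$ and
\begin{gather}
 \tau(u)y+Q_{um}y=mQ_uy+\tau(uy)=Q_u(my),\label{eq:shift}\\
 [\delta_By]_u=Q_{bu}y-b\,Q_uy,\label{eq:chain}\\
 Q_{bu}Q_v-Q_uQ_{vb}=Q_{u\star v}.\label{eq:quadratic}
\end{gather}
The same identities hold with the roles of $a$ and $b$ exchanged.
\end{lemma}

\begin{proof}
Let $y\in\cK$. Differentiating $my=ym$ gives $T\delta_Ay=(y_L-y_R)\alpha$ and
$T\delta_By=(y_L-y_R)\beta$. Since $m_L$ commutes with $T$ and with $y_L-y_R$, we get
\begin{equation}\label{eq:TW}
 TW_y=y_L-y_R .
\end{equation}
By Lemma~\ref{lem:unique}, two elements of $\cX$ with the same image under $T$ are equal.
This proves
\[
 [m_L,W_y]=[m_R,W_y]=0,\qquad W_{my}=m_RW_y+y_L,\qquad W_y\beta=\delta_By .
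\]
Slicing these identities and \eqref{eq:TW} gives $Q_{[m,u]}y=0$, $Q_uy\in\cK$,
\eqref{eq:shift} and \eqref{eq:chain}.

Because $W_y$ commutes with $m_L$ and $m_R$, the tensor obtained by exchanging its two factors
also solves \eqref{eq:TW}. Hence
\begin{equation}\label{eq:flip}
 \tau(vQ_uy)=\tau(uQ_vy).
\end{equation}
Next let $Z=(\id\otimes Q_v)W_y\in\cX$. By \eqref{eq:shift} and \eqref{eq:flip},
\[
 [TZ]_u=Q_vQ_{um}y-mQ_vQ_uy=\tau(uQ_vy)-\tau(u)Q_vy .
\]
So $Z=W_{Q_vy}$, and slicing gives $Q_vQ_uy=Q_uQ_vy$.

Finally, \eqref{eq:transpose} and \eqref{eq:chain} give
$\tau(vQ_{bu}y)-\tau(vbQ_uy)=\tau((u\star v)y)$. Replace $y$ by $Q_wy$, with $w\in\cP$. By
commutativity and \eqref{eq:flip}, the result is \eqref{eq:quadratic} applied to $y$ and paired
with $w$.
\end{proof}

Let $\mathfrak A$ be the commutative unital Banach algebra generated by the $Q_u$ acting on
$\cK$.

\subsection{Characters and stable branches}

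\begin{lemma}\label{lem:characters}
For every character $\varphi$ of $\mathfrak A$, there is a formal series $G$ with
$\varphi(Q_u)=\tau(uG)$ for all $u\in\cP$. Either $G=0$, or $G$ is the series
\eqref{eq:series} of a stable branch.
\end{lemma}

\begin{proof}
By \eqref{eq:Qbound}, $G$ exists and $\sup_n\|G_n\|_2<\infty$. Equation \eqref{eq:quadratic}
and its analogue for $a$ become
\begin{equation}\label{eq:corep}
 \delta_BG=Gb\otimes G-G\otimes bG,\qquad \delta_AG=Ga\otimes G-G\otimes aG .
\end{equation}
Suppose that $G\ne0$. Adding the two equations gives $G\otimes(1+mG)=(1+Gm)\otimes G$. Hence
$(z-m)G=1$ for some $z\in\C$.

Let $g$ be the constant term of $G$, and let $r_a,r_b$ be its projections onto $L^2(\cA)$ and
$L^2(\cB)$. Write each word as $xh$, where $x\in\cB$ and $h$ does not begin in $\cB$. For
$u\in\cB$ put $S_u(xh)=\tau(ux)h$. Then $[\delta_BG]_u=S_uG-\tau(u)G$, so \eqref{eq:corep}
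gives
\[
 \bigl(\tau(u)+\tau(ur_bb)-\tau(ur_b)\,b\bigr)G=S_uG .
\]
If $r_b=0$, the choice $u=1$ shows that no word of $G$ begins in $\cB$.

If $r_b\ne0$, choose $u$ with $\tau(ur_b)=1$. We obtain $(\omega_b-b)G=h'$ for some
$\omega_b\in\C$, where $h'$ has constant term $1$ and no word beginning in $\cB$. Projecting
onto $L^2(\cB)$ gives $(\omega_b-b)r_b=1$. Thus $\omega_b-b$ is injective on $L^2(\cB)$, hence
on formal series, and $G=r_bh'$. In the same way, $r_a=0$ implies that no word of $G$ begins in
$\cA$, while $r_a\ne0$ implies $r_a=(\omega_a-a)^{-1}$ and $G=r_ah$, where $h$ has no word
beginning in $\cA$. In particular, $r_a$ and $r_b$ are not both zero.

Suppose that $g\ne0$, and put $p=r_a/g-1$, $q=r_b/g-1$. The factorization $G=r_ah$ says that
the part of $G$ beginning in $\cA$ is $p$ times the rest of $G$. The same holds for $\cB$ and
$q$. By induction on the length, $G/g$ is the sum of all alternating words in $p,q$. The
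computation after \eqref{eq:series} gives $z=\omega_a+\omega_b-1/g$. This is a branch of
kind (i).

Suppose that $g=0$ and, say, $r_a\ne0$. Every word of $G=r_ah$ begins in $\cA$, so $r_b=0$.
With $q=b-\tau(b)$,
\[
 h=(\omega_a-a)G=1+qG+\bigl(\omega_a+\tau(b)-z\bigr)G .
\]
No word of $h$ begins in $\cA$. Hence $z=\omega_a+\tau(b)$ and $G=r_a(1+qG)$, which is the
series of a branch of kind (ii).

In both cases, \eqref{eq:gram} and the boundedness of $\|G_n\|_2$ force $\kappa\le1$.
\end{proof}

\subsection{The symbol}

We prove Result~\ref{res:commutant}(a). Fix $z\in\Omega$ and put
$N_u=\tau(u)-Q_{u(z-m)}\in\mathfrak A$. By \eqref{eq:shift},
\begin{equation}\label{eq:N}
 N_uy=\tau(uy)+(m-z)Q_uy=Q_u\bigl((m-z)y\bigr).
\end{equation}
A character vanishing on all the $N_u$ would have $(z-m)G=1$. By
Lemma~\ref{lem:characters} it would give a stable branch above $z$, and there is none. So the
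$N_u$ generate the unit ideal: $\sum_jN_{u_j}Z_j=1$ for finitely many $u_j\in\cP$ and
$Z_j\in\mathfrak A$. It follows that
\[
 \C\oplus\cK\to\cK,\qquad(\lambda,w)\mapsto\lambda+(m-z)w,
\]
is bijective. Surjectivity comes from the first equality in \eqref{eq:N}. If
$\lambda+(m-z)w=0$, the second equality gives $N_{u_j}w=0$ for all $j$, so $w=0$.

This bijection depends holomorphically on $z$, and so does its inverse. Therefore
\begin{equation}\label{eq:division}
 y=f_y(z)+(m-z)B_zy,
\end{equation}
where $y\mapsto f_y(z)$ and $B_z:\cK\to\cK$ are bounded and holomorphic in $z\in\Omega$. Since
$1\notin(m-z)\cK$, we have $z\in\spec(m)$.

Let $\cK_0=\{y\in\cK:f_y=0\}$. The symbol of $(m-z)w$ is $(\,\cdot-z)f_w$, so $m-z$ is
invertible on $\cK_0$ for every $z\in\Omega$. If a disk $B(z,r)$ lies in $\Omega$, each
$y\in\cK_0$ can thus be written as $(m-z)^ny^{(n)}$ with
$\limsup\|y^{(n)}\|_2^{1/n}\le1/r$. Haagerup and Schultz \cite[Sections 3 and 7]{HS09} show
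that vectors with this property for all such disks lie in the range of a projection whose
trace is the Brown measure of $\C\setminus\Omega$. If this measure is zero, then $\cK_0=0$.

\subsection{A Cauchy formula}

From now on assume (R). The equality $\spec(m)=\overline\Omega$ follows from part (a) and
\eqref{eq:resolvent}. To recover $y$ from its symbol, we continue $(z-m)^{-1}y$ weakly across
the edge.

\begin{lemma}\label{lem:commutator}
For centered $p\in\cA$ and $q\in\cB$, one has $Q_{[p,q]}=0$ on $\cK$.
\end{lemma}

\begin{proof}
For $u,v\in\cB$, equation \eqref{eq:quadratic} reads
\[
 (\tau(u)+Q_{bu})Q_v=Q_u(\tau(v)+Q_{vb}).
\]
Exchanging $u$ and $v$ and comparing gives $Q_{[b,u]}Q_v=0$ for $v=1$ and $v=b$. Now use the
display with $[b,u]$ in place of $u$ and with $v=1$:
\[
 0=Q_{[b,bu]}Q_1=Q_{[b,u]}(1+Q_b)=Q_{[b,u]} .
\]
So $Q_{[b,q]}=0$, and likewise $Q_{[a,p]}=0$. Since $Q_{[m,p]}=0$, also $Q_{[b,p]}=0$. Adding
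\eqref{eq:quadratic} for $(u,v)=(p,q)$ and $(q,p)$ gives
$Q_{[p,q]}=Q_{[b,p]}Q_q+Q_pQ_{[b,q]}=0$.
\end{proof}

For $z\in\mathcal U$ put $u_z=q_zp_z-p_zq_z$ and $\Gamma_zy=[\delta_By]_{u_z}$. We have
$u_z\star1=q_zp_z$, and $u_z\star v=C_zv$ for every nonempty word $v$. By
\eqref{eq:transpose}, $\Gamma_z$ is holomorphic in $z$, has norm at most $\sqrt{\kappa(z)}$, and
satisfies
\begin{equation}\label{eq:GammaC}
 \tau(v\,\Gamma_zy)=\tau\bigl((C_zv)\,y\bigr)\qquad\text{whenever }\tau(v)=0 .
\end{equation}
By \eqref{eq:chain} and Lemma~\ref{lem:commutator}, $\Gamma_z=Q_{bu_z}$ on $\cK$. In particular,
$\Gamma_z\in\mathfrak A$.

We claim that $1-\Gamma_z$ is invertible on $\cK$ for $z\in\Sigma$. Let $\varphi$ be a
character. If its series is zero, then $\varphi(\Gamma_z)=0$. Otherwise its series is $G_w$ for
some $w\in\overline E$, by Lemma~\ref{lem:characters} and (R1). Take a word $v$ of length one
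with $\tau(vG_w)\ne0$. Equation \eqref{eq:quadratic} gives $\Gamma_zQ_v=Q_{C_zv}$, so
\[
 \varphi(\Gamma_z)\,\tau(vG_w)=\tau\bigl((C_zv)G_w\bigr)=K'(z,w)\,\tau(vG_w).
\]
Now $K'(z,w)\ne1$, by (R3) if $w\in\Sigma$ and by Cauchy--Schwarz if $w\in E$. The claim follows.
Hence $1-\Gamma_z$ is invertible on $\cK$ for $z$ in an open set $\mathcal U'$ consisting of
$\overline E$ and a collar of $\Sigma$.

Fix $u\in\cP$, and choose $l$ such that $2l$ exceeds the length of every word in $u$. Put
$v_z=u\cdot C_z^le_z$. Left multiplication by $u$ does not reach the last letter of a word of
length at least $2l$. So $\tau(v_z)=0$ and $u\cdot C_z^{l+k}e_z=C_z^kv_z$. For $z\in E$ and
$y\in\cK$, equations \eqref{eq:resolvent} and \eqref{eq:GammaC} yield
\[
 \phi_z(y):=\tau\bigl(u(z-m)^{-1}y\bigr)
 =\sum_{k<l}\tau\bigl(u\,(C_z^ke_z)\,y\bigr)+\tau\bigl(v_z(1-\Gamma_z)^{-1}y\bigr).
\]
The right-hand side extends $\phi_z$ holomorphically to $\mathcal U'$. The identities
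$\phi_z(1)=\tau(uG_z)$ and $\phi_z((z-m)w)=\tau(uw)$, for $w\in\cK$, persist by analytic
continuation. On $\mathcal U'\cap\Omega$, equation \eqref{eq:division} then gives
\[
 \phi_z(y)=f_y(z)\,\tau(uG_z)-\tau(uB_zy).
\]
Integrate over $\Sigma_{s_0}\subset\mathcal U'\cap\Omega$, where $s_0<1$ is close to $1$. The
last term is holomorphic in $\Omega$ and contributes nothing. The left-hand side is holomorphic
in $\mathcal U'$ and equals $\tau(uy)/z+O(z^{-2})$ at infinity. As $u$ is arbitrary, we obtain the
orthogonal expansion
\begin{equation}\label{eq:cauchy}
 y=\sum_{k\ge0}(f_y)_{[k]},\qquad
 f_{[k]}:=\frac1{2\pi i}\oint_{\Sigma_{s_0}}f(z)\,C_z^ke_z\,\dd z .
\end{equation}
In particular, the symbol determines $y$.

\subsection{The Hardy norm}

Write $K(w,w)-K(z,w)=(z-w)J(z,w)$. The function $J$ is continuous, with
$J(w,w)=-\partial\kappa(w)$. By (R2) and (R3) it does not vanish on $\Sigma\times\Sigma$. We take
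$s_0$ so close to $1$ that $J\ne0$ when both variables lie in the closed collar between
$\Sigma_{s_0}$ and $\Sigma_{1/s_0}$.

Let $(1+s_0)/2\le s\le1$, and let $f$ be holomorphic near the closed region bounded by $\Sigma_s$.
Put
\[
 D_s(z,w)=\frac{\Lambda(z,w)}{1-sK(z,w)}-g_z\bar g_w,\qquad
 I_f(w)=\frac1{2\pi i}\oint_{\Sigma_{s'}}f(z)D_s(z,w)\,\dd z,
\]
with $s'$ slightly larger than $s$. On $\Sigma_{s'}\times\Sigma_s$ we have
$|sK|\le\sqrt{s/s'}<1$. Representing the two copies of $f_{[k]}$ on these two contours and summing
\eqref{eq:gram} gives
\[
 \sum_ks^k\|f_{[k]}\|_2^2=\oint_{\Sigma_s}I_f(w)\,\overline{f(w)\,\frac{\dd w}{2\pi i}} .
\]
For $w\in\Sigma_s$ we have $1-sK(z,w)=s(z-w)J(z,w)$. Moving the $z$-contour to $\Sigma_{s_0}$
therefore crosses only the simple pole $z=w$:
\begin{equation}\label{eq:residue}
 I_f(w)=-\frac{\Lambda(w,w)}{s\,\partial\kappa(w)}\,f(w)
 +\frac1{2\pi i}\oint_{\Sigma_{s_0}}f(z)D_s(z,w)\,\dd z .
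\end{equation}
If $\mathsf n$ is the outer unit normal, then $-\partial\kappa=\frac12|\nabla\kappa|\bar{\mathsf n}$
and $\dd w=i\mathsf n\,|\dd w|$. Hence, uniformly in $s$,
\begin{equation}\label{eq:hardy}
 \sum_ks^k\|f_{[k]}\|_2^2
 =\int_{\Sigma_s}\frac{\Lambda(w,w)}{\pi s|\nabla\kappa(w)|}\,|f(w)|^2\,|\dd w|
 +O\Bigl(\|f\|_{L^2(\Sigma_s)}\sup_{\Sigma_{s_0}}|f|\Bigr).
\end{equation}
The weight is bounded above and below by positive constants.

Take $f=f_y$ and $s<1$. By \eqref{eq:cauchy} the left-hand side is at most $\|y\|_2^2$, and by
\eqref{eq:division} $\sup_{\Sigma_{s_0}}|f_y|=O(\|y\|_2)$. So
$\|f_y\|_{L^2(\Sigma_s)}=O(\|y\|_2)$ as $s\uparrow1$. The symbol map is thus a bounded injection
of $\cK$ into $H^2(\Omega)$.

Conversely, let $f$ be holomorphic near $\overline\Omega$. Then $f(m)\in\cK$ has symbol $f$.
Equation \eqref{eq:hardy} at $s=1$ and Cauchy's estimate give
$\|f(m)\|_2=O(\|f\|_{L^2(\Sigma)})$. By density, $f\mapsto f(m)$ extends to a bounded right inverse
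of the symbol map. This proves Result~\ref{res:commutant}(b).

For (c), take $s=1$ and let such functions $f$ tend to $\xi$ in $H^2(\Omega)$. For $w\in E$ we have
$I_f(w)=\langle f(m),G_w\rangle$. So $\overline{I_f}$ is holomorphic in $E$, continuous up to
$\Sigma$, and zero at infinity. These functions converge pointwise in $E$ to $\tau(a^*r_{a,w})$. By
\eqref{eq:residue} their boundary values converge in $L^2(\Sigma)$, so the convergence takes place in
the Hardy space of $E$. For almost every $w\in\Sigma$ we conclude that
\[
 \xi(w)=-\frac{\partial\kappa(w)}{\Lambda(w,w)}
 \left(\tau(a\,r_{a,w}^*)-\frac1{2\pi i}\oint_{\Sigma_{s_0}}\xi(z)D(z,w)\,\dd z\right).
\]
The right-hand side is real analytic on the analytic curves $\Sigma$, so it extends holomorphically
to a collar. A Hardy function on the inner half of this collar is determined by its boundary values
on $\Sigma$. The extension therefore agrees with $\xi$ there, which proves (c).\qed

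\begin{thebibliography}{99}\small

\bibitem{Bel} S.~T.~Belinschi, $L^\infty$-boundedness of density for free additive convolutions,
\emph{Rev. Roumaine Math. Pures Appl.} 59 (2014).

\bibitem{Bergman} G.~M.~Bergman, Centralizers in free associative algebras,
\emph{Trans. Amer. Math. Soc.} 137 (1969).

\bibitem{B} P.~Bousseyroux, A rank-two spherical transform for eigenvector and singular-vector
overlaps, arXiv:2609.22334.

\bibitem{BP} P.~Bousseyroux and M.~Potters, Spectral boundaries of deterministic matrices deformed by
rotationally invariant random non-Hermitian ensembles, arXiv:2602.16878.

\bibitem{BABP} J.~Bun, R.~Allez, J.-P.~Bouchaud and M.~Potters, Rotational invariant estimator for
general noisy matrices, \emph{IEEE Trans. Inform. Theory} 62 (2016).

\bibitem{CM} J.~T.~Chalker and B.~Mehlig, Eigenvector statistics in non-Hermitian random matrix
ensembles, \emph{Phys. Rev. Lett.} 81 (1998).

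\bibitem{CS} I.~Charlesworth and D.~Shlyakhtenko, Free entropy dimension and regularity of
non-commutative polynomials, \emph{J. Funct. Anal.} 271 (2016).

\bibitem{Duren} P.~L.~Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.

\bibitem{DK} K.~Dykema and A.~Krishnaswamy-Usha, Angles between Haagerup--Schultz projections and
spectrality of operators, \emph{J. Funct. Anal.} 281 (2021).

\bibitem{EJ} L.~Erd\H os and H.~C.~Ji, Density of Brown measure of free circular Brownian motion,
arXiv:2307.08626.

\bibitem{Haa} U.~Haagerup, On Voiculescu's $R$- and $S$-transforms for free non-commuting random
variables, \emph{Fields Inst. Commun.} 12 (1997).

\bibitem{HL} U.~Haagerup and F.~Larsen, Brown's spectral distribution measure for $R$-diagonal
elements in finite von Neumann algebras, \emph{J. Funct. Anal.} 176 (2000).

\bibitem{HS07} U.~Haagerup and H.~Schultz, Brown measures of unbounded operators affiliated with a
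finite von Neumann algebra, \emph{Math. Scand.} 100 (2007).

\bibitem{HS09} U.~Haagerup and H.~Schultz, Invariant subspaces for operators in a general
$\mathrm{II}_1$-factor, \emph{Publ. Math. IH\'ES} 109 (2009).

\bibitem{HP} F.~Hiai and D.~Petz, \emph{The Semicircle Law, Free Random Variables and Entropy},
Amer. Math. Soc., 2000.

\bibitem{LP} O.~Ledoit and S.~P\'ech\'e, Eigenvectors of some large sample covariance matrix
ensembles, \emph{Probab. Theory Related Fields} 151 (2011).

\bibitem{Leh} F.~Lehner, On the computation of spectra in free probability,
\emph{J. Funct. Anal.} 183 (2001).

\bibitem{MSW} T.~Mai, R.~Speicher and M.~Weber, Absence of algebraic relations and of zero divisors
under the assumption of full non-microstates free entropy dimension, \emph{Adv. Math.} 304 (2017).

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability},
Cambridge Univ. Press, 2006.

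\bibitem{NT} M.~A.~Nowak and W.~Tarnowski, Probing non-orthogonality of eigenvectors in non-Hermitian
matrix models: diagrammatic approach, \emph{J. High Energy Phys.} (2018), arXiv:1801.02526.

\bibitem{shrink} \emph{Optimal complex eigenvalue shrinkage for cleaning asymmetric covariance
matrices and time-series data}, arXiv:2612.27209.

\bibitem{PM} F.~Pourkamali and N.~Macris, Rectangular rotational invariant estimator for general
additive noise matrices, arXiv:2304.12264.

\bibitem{TEKMZ} E.~Troiani, V.~Erba, F.~Krzakala, A.~Maillard and L.~Zdeborov\'a, Optimal denoising
of rotationally invariant rectangular matrices, arXiv:2203.07752.

\bibitem{V91} D.~Voiculescu, Limit laws for random matrices and free products,
\emph{Invent. Math.} 104 (1991).

\bibitem{V99} D.~Voiculescu, The analogues of entropy and of Fisher's information measure in free
probability theory VI: liberation and mutual free information, \emph{Adv. Math.} 146 (1999).

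\bibitem{V00} D.~Voiculescu, The coalgebra of the free difference quotient and free probability,
\emph{Int. Math. Res. Not.} (2000), no.~2.

\bibitem{VDN} D.~Voiculescu, K.~Dykema and A.~Nica, \emph{Free Random Variables},
Amer. Math. Soc., 1992.

\end{thebibliography}

\end{document}
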